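# Towards the Limits of Update Mixing: A Quadratic Threshold for Privacy Amplification with Scalar Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Update mixing, studied by Xiao and Devadas, starts each step of noisy gradient descent from a secret random convex combination of earlier updates, in order to amplify Differential Privacy (DP). We ask how much it can gain with scalar weights. We consider protocols that publish $n$ updates in $\mathbb R^d$ from a common starting point, with a fixed step size and a fixed Laplace noise scale no smaller than the $l_2$ sensitivity of a step. The weights are drawn afresh at each step, from any adaptively chosen distribution over the whole history. We prove three results. First, if $n=o(d^2/\log^2 d)$, mixing removes only a vanishing fraction of the KL privacy loss, although the updates span the whole space after $d$ steps. Second, for $n\ge d^2$, the loss of $\tilde\Omega(d^{4/3}n^{1/3})$ unmixed steps always remains. Third, when the per-step budget, $\epsilon$ and $\delta$ are small, an explicit protocol matches the resulting $(\epsilon,\delta)$ lower bound. In that regime, the best factor by which a single learner can reduce $\epsilon$ is $(n/d^2)^{1/3}$, up to powers of $\log(n/\delta)$.

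## 1 Introduction

A private optimizer that publishes its updates pays for each of them. When several agents collaborate without trusting one another, the total cost is measured on the whole transcript.

**Definition 1 ($(\epsilon,\delta)$-LDP, cf. [DKM⁺06]).** *A protocol satisfies $(\epsilon,\delta)$-Local DP if its transcript distributions $P,Q$ on any two adjacent datasets, which differ at one agent, satisfy $P(S)\le e^\epsilon Q(S)+\delta$ for every event $S$.*

**Update Mixing:** Motivated by *mixup* [ZCDLP18], Xiao and Devadas [XD21] let each agent aggregate earlier updates with secret random weights before it adds a gradient step and Laplace noise. In one dimension, they show that mixing two updates at distance $\omega$ lowers the expected privacy loss, and that the saving grows with $\omega$. Their experiments report savings of 30% to 50%.

**Where the Gap Comes From:** The distance $\omega$ is an input to that analysis, but in an execution it has to be created. A convex combination never leaves the convex hull of what has been published. When the gradients vanish, only the noise enlarges this hull, and it does so only for an agent who starts near the boundary, where there is little room to mix. This suggests a question: *if the weights are designed in the best possible way, how much privacy can mixing provide?*

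**Existing Analyses of Mixing:** Random aggregation was used for constant-factor amplification in [XYD19]. ModelMix [XWD22] obtains larger gains, with a separate weight for each coordinate and a step that pushes the two mixed states apart to enforce a gap. These works give upper bounds on the privacy loss for particular weight distributions. We know of no earlier lower bound for general mixing rules, apart from the elementary observation that $n\ll d$ points leave most directions unprotected.

### 1.1 An Overview of the Model and Results

We allow far more freedom than the distributed protocol in [XD21, Eq. (16)].

**Definition 2 (Mixing protocol).** *There are $N$ agents, $n$ releases and a fixed schedule $i(1),\dots,i(n)$. Starting from $\theta_0=0\in\mathbb R^d$, agent $i(k)$ publishes*

$$\theta_k=Y_k-\eta\nabla f_{i(k)}(\hat\theta_k)+\Delta_k,\qquad Y_k=\sum_{j<k}w_{kj}\theta_j. \tag{1}$$

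*The probability vector $(w_{kj})_{j<k}$ is drawn with fresh secret coins. Its distribution and the query point $\hat\theta_k$ are arbitrary functions of the public history, which may include public coins. The noise $\Delta_k$ is fresh, with independent coordinates of density $\frac\beta2e^{-\beta|z|}$.*

We call the protocol *synchronous* if it has $K$ rounds, every agent publishes once per round, and only the previous round is mixed. This is [XD21, Eq. (16)] with a common start, constant step size and constant noise scale.

The losses are convex and differentiable, with $\|\nabla f_i\|_\infty\le\mathcal B$. Adjacent datasets differ in one loss, whose gradient changes by at most $\mathcal B$ in $l_\infty$. Put $\tau=\beta\eta\mathcal B>0$ and rescale so that $\beta=1$. **Throughout, we assume $d\tau^2\le1$ and $n\ge\max\{d,3\}$.** We write $\ell=\log n$, use $\|\cdot\|$ for the $l_2$ norm, and let $c,C$ denote positive absolute constants.

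Let $P$ be the transcript distribution when all losses are zero. For $\sigma\in\{\pm1\}^d$, let $Q_{i,\sigma}$ be the distribution when agent $i$ instead holds the linear loss with $-\eta\nabla f_i=\tau\sigma$. With public weights, each release of agent $i$ contributes exactly

$$\kappa=d(\tau-1+e^{-\tau})\in[d\tau^2/3,\ d\tau^2/2]$$

to $\mathrm{KL}(P\|Q_{i,\sigma})$.

**Definition 3 (Effective number of releases).** *For uniform $\sigma$, let $\nu_i=\mathbb E_\sigma\mathrm{KL}(P\|Q_{i,\sigma})/\kappa$ and $\nu=\sum_i\nu_i$.*

If agent $i$ makes $n_i$ releases, then $\nu_i\le n_i$, with equality for public weights. Let $p_k$ be the conditional density of $Y_k+\Delta_k$ given the public history. The chain rule gives

$$\kappa\nu_i=\sum_{k:\,i(k)=i}\mathbb E_P\,\mathbb E_\sigma\,\mathrm{KL}\big(p_k\,\|\,p_k(\cdot-\tau\sigma)\big). \tag{2}$$

Hence the lower bounds only require us to study the run with zero losses.

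**Example 1:** The following heuristic explains the exponents. A uniform point of the simplex with vertices $0,Le_1,\dots,Le_d$ fluctuates by about $L/d$ per coordinate, so it competes with the noise only if $L\gtrsim d$. Moving $d$ vertices that far by selecting favorable noise takes about $dL$ unprotected releases. The total cost is about $dL+nd^2/L^2$, whose minimum has order $d^{4/3}n^{1/3}$.

**Contributions and Organization:** We prove that no mixing rule beats this calculation by more than logarithmic factors. Section 2 treats one release. Section 3 shows that $\nu_i=(1-o(1))n_i$ when $n\ell^2=o(d^2)$. Section 4 shows that $\nu\ge c\,\ell^{-4}\min\{n,d^{4/3}n^{1/3}\}$. Section 5 gives a matching protocol for $d\tau\le1/8$ and $\epsilon\le1$. Under the same conditions, the threshold for synchronous protocols is $\min\{N,K\}\approx d$, up to logarithms.

These results concern scalar weights. They do not cover the diagonal weights of Algorithms 1 and 2 in [XD21], or ModelMix.

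## 2 Hybrid of Mixing and Noise: A Single Release

We use two facts about the Laplace vector $\Delta$. For $\|z\|<1$ and any unit vector $u$,

$$\mathbb Ee^{\langle z,\Delta\rangle}=\prod_j\frac1{1-z_j^2}\le\frac1{1-\|z\|^2},\qquad \Pr[\langle u,\Delta\rangle>s]\le\tfrac43e^{-s/2}. \tag{3}$$

Also, every 1-Lipschitz function $F$ satisfies $\Pr[F(\Delta)>\mathbb EF(\Delta)+s]\le Ce^{-cs}$ [BL97]. We can therefore fix $\rho=C_0(\sqrt d+\ell)$, with $C_0\ge4$, such that $\Pr[\|\Delta\|>\rho]\le n^{-2}$. The event $\mathcal G=\{\max_k\|\Delta_k\|\le\rho\}$ has probability at least $1-1/n$.

Call a set *$(m,R)$-thin* if it lies within distance $R$ of a linear subspace of dimension at most $m$. When the past is thin, an observer can undo the mixing by projecting the release onto the hull.

**Lemma 1.** *Let $Y$ be any random point in the convex hull of an $(m,R)$-thin set of at most $n$ points. Let $p$ be the density of $X=Y+\Delta$, with $\Delta$ independent of $Y$. Then*

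$$\mathbb E_\sigma\mathrm{KL}(p\|p(\cdot-\tau\sigma))\ge\kappa\Big(1-C\Big(\frac{m+R\ell}{d}\Big)^{1/3}-C\tau\Big). \tag{4}$$

*If $m\le c_1d$ for a small absolute constant $c_1$, then also*

$$\mathbb E_\sigma\mathrm{KL}(p\|p(\cdot-\tau\sigma))\ge\frac{c\,\kappa}{(1+R\ell/d)^2}. \tag{5}$$

*Proof.* Let $V$ be the subspace, $\Pi_V$ the projection onto it, and $x_j^\perp$ the components of the points orthogonal to it. Let $\hat Y$ be the point of the hull nearest to $X$, and put $\zeta=\hat Y-Y$. The usual least-squares inequality, used for private query release in [NTZ13], gives

$$\|\zeta\|^2\le\langle\Delta,\zeta\rangle\le\|\Pi_V\Delta\|\,\|\zeta\|+2\max_j|\langle\Delta,x_j^\perp\rangle|.$$

Thus $\|\zeta\|^2\le\|\Pi_V\Delta\|^2+4\max_j|\langle\Delta,x_j^\perp\rangle|$. By (3), $\mathbb E\|\zeta\|^2\le C\alpha d$, where $\alpha=(m+R\ell)/d$.

In this proof $\Delta_j$ denotes a coordinate. Let $\mathrm{clip}$ denote truncation to $[-\tau,\tau]$. An observer who knows $Y$ has the log-likelihood ratio

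$$\Lambda=\sum_j(|\Delta_j|-|\Delta_j-\tau\sigma_j|)=\sum_j\sigma_j\,\mathrm{clip}(\Delta_j)-A,\qquad A=\sum_j(\tau-|\Delta_j|)_+.$$

Here $\mathbb EA=\kappa$ and $\mathrm{Var}A\le d\tau^3/3$. We compare $\Lambda$ with the observable quantity

$$\hat\Lambda=\tau\sum_j\sigma_j\,\mathrm{sgn}(X_j-\hat Y_j)-\kappa.$$

Since $\log x\le x-1$,

$$\log\frac{p(X-\tau\sigma)}{p(X)}=\log\mathbb E[e^\Lambda\mid X]\le\hat\Lambda+\mathbb E[e^{\Lambda-\hat\Lambda}\mid X]-1.$$

Put $o_j=\mathrm{clip}(\Delta_j)-\tau\,\mathrm{sgn}(\Delta_j-\zeta_j)$, which does not depend on $\sigma$. Average over $X$ and $\sigma$, using $\mathbb E_\sigma\hat\Lambda=-\kappa$ and $\cosh x\le e^{x^2/2}$. This gives

$$\kappa-\mathbb E_\sigma\mathrm{KL}(p\|p(\cdot-\tau\sigma))\le\mathbb Ee^{\kappa-A+\|o\|^2/2}-1\le\mathrm{Var}A+C\,\mathbb E\|o\|^2.$$

The last step uses $\kappa-A\le1/2$, $\|o\|^2\le4$, and $e^x\le1+x+x^2$ for $x\le1$.

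Now $|o_j|\le2\tau$, and $o_j=0$ unless $|\Delta_j|\le\max\{\tau,|\zeta_j|\}$. For any $s>0$, this event has probability at most $\tau+s+\mathbb E\zeta_j^2/s^2$. Taking $s=\alpha^{1/3}$ gives $\mathbb E\|o\|^2\le Cd\tau^2(\tau+\alpha^{1/3})$, which proves (4).

For (5), let $s\ge1$. Add to each coordinate an independent variable that is zero with probability $s^{-2}$ and otherwise Laplace of scale $s$. Characteristic functions show that the total noise is then Laplace of scale $s$, as in [KHP16]. This operation cannot increase KL. After division by $s$, (4) applies with $R/s$ and $\tau/s$. For small $c_1$ and $s=C(1+R\ell/d)$, its bracket is at least $1/2$, and its prefactor is at least $d\tau^2/(3s^2)$. ∎

## 3 Hybrid of Mixing and Noise: The Quadratic Threshold

Let $\delta_i^{\rm Lap}(\epsilon)$ be the supremum of $\bar P(S)-e^\epsilon\bar Q(S)$, where $\bar P$ is the law of $dn_i$ independent Laplace variables and $\bar Q$ is its translate by $\tau$ in every coordinate. This is the privacy curve of agent $i$ when the weights are public.

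**Theorem 1** *Let $\xi=n\ell^2/d^2$. In every mixing protocol, every agent satisfies*

$$\nu_i\ge n_i\,(1-C\xi^{1/9}).$$

*Moreover, if the protocol is $(\epsilon,\delta)$-LDP, then $\delta\ge\delta_i^{\rm Lap}(\epsilon)-C\sqrt{n_i\kappa}\;\xi^{1/18}$.*

So when $\xi\to0$ and the unmixed loss $n_i\kappa$ stays bounded, mixing lowers the privacy curve by only an additive $o(1)$.

**A Volume Potential:** We must show that $\mathcal H_k=\mathrm{conv}(\theta_0,\dots,\theta_k)$ stays thin. Fix $R>0$ and a vector $v$ that is either zero or a unit vector; unit vectors are needed only for Theorem 2. Put

$$r(x)=R-2\langle v,x\rangle.$$

Call $v$ *admissible at time $k$* if $|\langle v,\theta_j\rangle|\le R/4$ for all $j\le k$. In that case $R/2\le r\le3R/2$ on $\mathcal H_k$.

For $S\subseteq[1:k]$, let $\mathrm{vol}(S)$ be the square root of the Gram determinant of $(\theta_j)_{j\in S}$, with $\mathrm{vol}(\emptyset)=1$. Let $V_S$ be the span of these vectors. For $q\ge1$ and admissible $v$, define

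$$Z_k=\sum_{S\subseteq[1:k]}W(S),\qquad W(S)=\Big(\frac{\mathrm{vol}(S)}{\prod_{j\in S}r(\theta_j)}\Big)^q.$$

With $\pi(S)=W(S)/Z_{k-1}$, the base-times-height formula gives

$$\frac{Z_k}{Z_{k-1}}=1+\Big(\frac{D_k(\theta_k)}{r(\theta_k)}\Big)^q,\qquad D_k(x)=\Big(\sum_{S\subseteq[1:k-1]}\pi(S)\,\mathrm{dist}(x,V_S)^q\Big)^{1/q}. \tag{6}$$

The function $D_k$ is convex, 1-Lipschitz, and determined by the past.

To relate $Z_k$ to thinness, scan the releases in order and *keep* one whenever it is farther than $4R$ from the span of those kept before. All releases seen so far then lie within $4R$ of the span of the kept ones. If $m$ points have been kept by time $k$, their volume exceeds $(4R)^m$. Hence

$$Z_k\ge2^{qm}\quad\text{for every $v$ admissible at time $k$.} \tag{7}$$

**Lemma 2.** *Suppose $1\le q\le\min\{R/4,R^2/\rho^2\}$ and $v$ is admissible at time $k-1$. Then every $y\in\mathcal H_{k-1}$ satisfies $D_k(y)\le r(y)$ and*

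$$\mathbb E_\Delta\Big[\Big(\frac{D_k(y+\Delta)}{r(y)}\Big)^q\mathbf 1\{\|\Delta\|\le\rho\}\Big]\le20.$$

*Proof.* For $1\le j<k$,

$$\big(D_k(\theta_j)/r(\theta_j)\big)^q=\sum_{S\not\ni j}\pi(S\cup\{j\})\le1.$$

Also $D_k(0)=0$. Since $D_k-r$ is convex, it is nonpositive on the hull.

Fix $S$. Let $y_S$ be the component of $y$ orthogonal to $V_S$, and let $b_S=\max\{\|y_S\|,r(y)\}\ge R/2$. When $\|\Delta\|\le\rho$,

$$\mathrm{dist}(y+\Delta,V_S)^q\le\big(b_S^2+2\langle y_S,\Delta\rangle+\rho^2\big)^{q/2}\le b_S^q\exp\Big(\frac{q\langle y_S,\Delta\rangle}{b_S^2}+\frac{q\rho^2}{2b_S^2}\Big).$$

We have $q\|y_S\|/b_S^2\le1/2$ and $q\rho^2/(2b_S^2)\le2$. By (3), the right side has expectation at most $\frac43e^2b_S^q$. Finally, $\sum_S\pi(S)b_S^q\le D_k(y)^q+r(y)^q\le2r(y)^q$, and $\frac83e^2<20$. ∎

*Proof of Theorem 1.* We may assume $\xi\le1$. Since $n\ge d$, we have $\xi\ge\ell^2/d$, and so $\rho\le2C_0\sqrt d$. Take

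$$v=0,\qquad q=d\xi^{2/3}/\ell^2,\qquad R=\rho\sqrt q.$$

Then $1\le q\le d\le\rho^2/16$, so Lemma 2 applies. With (6), it yields $\mathbb E[Z_n\mathbf 1_{\mathcal G}]\le21^n$.

With probability at least $1-2/n$, we therefore have $Z_n\le n21^n\le2^{6n}$. By (7), the entire transcript is then $(6n/q,4R)$-thin. Both $n/q$ and $R\ell$ are at most $Cd\xi^{1/3}$. Apply (4) to each term of (2) on the event that its past is thin. Since $\tau\le\xi^{1/2}$ and $1/n\le\xi$, the first claim follows.

For the second claim, choose $\sigma$ with $\mathrm{KL}(P\|Q_{i,\sigma})\ge\kappa\nu_i$. Let $P^+,Q^+$ be the corresponding joint laws of transcript and weights. Their likelihood ratio is that of $dn_i$ shifted Laplace variables. Thus their privacy curve is $\delta_i^{\rm Lap}$, and $\mathrm{KL}(P^+\|Q^+)=n_i\kappa$.

Let the kernel $\mathsf K$ append weights to a transcript according to their conditional law under $Q^+$. Then $\mathsf KQ_{i,\sigma}=Q^+$, and the chain rule gives

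$$\mathrm{KL}(P^+\|\mathsf KP)=n_i\kappa-\mathrm{KL}(P\|Q_{i,\sigma})\le Cn_i\kappa\,\xi^{1/9}.$$

Post-processing gives $\mathsf KP(S)\le e^\epsilon Q^+(S)+\delta$. Pinsker's inequality replaces $\mathsf KP$ by $P^+$ at the stated cost. ∎

Synchronous protocols face a further restriction.

**Corollary 1.** *In a synchronous protocol, every agent satisfies*

$$\nu_i\ge K\Big(1-C\min\big\{(N/d)^{1/3},\,(K\ell^2/d)^{1/6}\big\}\Big).$$

*Proof.* The previous round is $(N,0)$-thin and $\tau\le d^{-1/2}$, so (4) gives the first bound.

For the second, assume $K\ell^2\le d$. By (3), with probability $1-C/n$ the event $\mathcal G$ holds and $\langle Y_k,\Delta_k\rangle\le4\ell\|Y_k\|$ for all $k$. The largest norm $b_j$ in round $j$ then satisfies $b_j^2\le(b_{j-1}+4\ell)^2+\rho^2$. By induction, $b_j\le\rho\sqrt j+4\ell j$. Apply (4) with $m=0$ and $R=\rho\sqrt K+4\ell K$, for which $R\ell/d\le C\sqrt{K\ell^2/d}$. ∎

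Section 3 of [XD21] passes from one dimension to many by composition. This is valid when each coordinate has its own independent weight. Corollary 1 shows that the amplification does not carry over to a shared weight: for fixed $N$, it vanishes as $d$ grows.

## 4 Privacy Lower Bound Beyond the Threshold

**Theorem 2** *Every mixing protocol satisfies*

$$\nu\ge c\,\ell^{-4}\min\{n,\ d^{4/3}n^{1/3}\}. \tag{8}$$

*If it is $(\epsilon,\delta)$-LDP with $\delta\le\tau/(24n)$, then $\epsilon\ge c\,\tau\sqrt{d\,(1+\nu/N)}$.*

Appendix A contains the proof. The argument of Section 3 allowed every release to enlarge the hull. We now have to charge a release only for what it leaks. The difficulty is that a release can push a facet outward while leaking in just one of the $d$ directions.

The vector $v$ deals with this. It tilts the potential so that a release is unlikely to raise $Z_k$ noticeably unless it leaks along $v$. After the run, a pigeonhole argument finds a direction that has at most typical leakage and is nearly orthogonal to the transcript. The latter property makes it admissible.

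## 5 A Matching Locally Private Protocol

**Algorithm Construction:** Algorithm 1 separates $d$ pairs of published points by repeatedly keeping the better of two noisy copies, as in an evolution strategy [BS02]. A protected release then averages $d$ independent two-point mixups. Put $\lambda=\log(n/\delta)$.

**Algorithm 1** Update Mixing over a Selected Hull

> **Initialize** $a_j=b_j=\theta_0$ for $j\in[1:d]$, and $s=c/\sqrt\lambda$.
>
> **Generation** ($4d$ releases, with query points fixed before it begins). For each $j\in[1:d]$:
> 1. Make two releases with $Y=a_j$. Replace $a_j$ by the one with the larger $j$-th coordinate.
> 2. Make two releases with $Y=b_j$. Replace $b_j$ by the one with the smaller $j$-th coordinate.
>
> **Mixed release.** Draw independent $u_j\sim\mathcal N(1/2,s^2)$, clip them to $[0,1]$, and use
> $$Y=\frac1d\sum_{j=1}^d\big(u_ja_j+(1-u_j)b_j\big).$$

We use two schedules.

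- **Schedule (a), for $n\ge d^2$.** Agents publish in cyclic order. They run $L_0=\lceil C\lambda(nd)^{1/3}\rceil$ generations and then make mixed releases, stopping after $n$ releases in total.
- **Schedule (b), synchronous, for $N\ge4d$.** In every round, $4d$ agents taken in rotation run a generation. The others make mixed releases from the previous round's pairs.

**Theorem 3** *Let $d\tau\le1/8$ and $0<\delta<1/2$. Define*

$$\nu^*=1+\frac{\lambda\,d^{4/3}n^{1/3}}N\ \text{ for schedule (a)},\qquad \nu^*=\lambda d+\frac{dK}N\ \text{ for schedule (b)}.$$

*If $\epsilon=C\tau\sqrt{d\lambda\nu^*}$ is at most $1$, then Algorithm 1 is $(\epsilon,\delta)$-LDP.*

Appendix B contains the proof. Under the conditions for schedule (a), and for $\delta\le\tau/(24n)$, Theorems 2 and 3 show that the best achievable $\epsilon$ is

$$\tau\sqrt{d\,\big(1+d^{4/3}n^{1/3}/N\big)}$$

up to powers of $\lambda$. For $N=1$, this is smaller than the unmixed order $\tau\sqrt{dn}$ by the factor $(n/d^2)^{1/3}$. Schedule (b) has $\nu^*\ll K$ once $N\gg d$ and $K\gg\lambda d$, so both thresholds in Corollary 1 are tight up to logarithms.

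**Utility:** Subtracting the public mean of $Y_k$ from $\theta_k$ gives an unbiased estimate of the gradient step, so the query points can follow stochastic gradient descent. The mixing adds variance to this estimate. We use Algorithm 1 to prove tightness, and claim no accuracy gain over adding comparable Gaussian noise directly.

## 6 Other Related Works and Conclusion

Amplification by iteration [FMTT18, AT22] relies on hiding intermediate updates, and [FKT20] shows that it can fail for their average. Yin, Zaheer and Li [YZL26] show that a deterministic linear combination of private models can be no more private than their joint release. In our setting all updates are public and the weights are secret, so the main task is to bound the hull that an adaptive protocol can build. Volumes appear in DP lower bounds in [HT10], for a fixed body determined by the queries. For $v=0$ and $q=2$, our distribution $\pi$ is a form of volume sampling [DRVW06].

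In the model of Definition 2, amplification by scalar mixing needs about $d^2$ releases and then grows at most as a cube root. Our lower bounds use the common start, the fixed noise scale and the freshness of the weights. The exact logarithmic factors remain open, as does the optimal rate for synchronous protocols above their threshold.

## Bibliography

[AT22] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In *NeurIPS*, 2022.

[Bec81] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1, 1981.

[BL97] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107, 1997.

[BS02] H.-G. Beyer and H.-P. Schwefel. Evolution strategies: A comprehensive introduction. *Natural Computing*, 1, 2002.

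[BS16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[DKM⁺06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

[FKT20] V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

[FMTT18] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[KHP16] F. Koufogiannis, S. Han, and G. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

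[NTZ13] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[XD21] H. Xiao and S. Devadas. Towards understanding practical randomness beyond noise: Differential privacy and mixup. Cryptology ePrint Archive, 2021/687.

[XWD22] H. Xiao, J. Wan, and S. Devadas. Differentially private deep learning with ModelMix. arXiv:2210.03843, 2022.

[XYD19] H. Xiao, Y. Ye, and S. Devadas. Local differential privacy in decentralized optimization. arXiv:1902.06101, 2019.

[YZL26] Q. Yin, M. Zaheer, and T. Li. Differentially private model merging. arXiv:2604.20985, 2026.

[ZCDLP18] H. Zhang, M. Cisse, Y. Dauphin, and D. Lopez-Paz. mixup: Beyond empirical risk minimization. In *ICLR*, 2018.

## A Proof of Theorem 2

Write $\Pr_k$ for probability conditional on the public history before release $k$. Define the Hellinger distance

$$H_k(u)=\big\|\sqrt{p_k}-\sqrt{p_k(\cdot-u)}\big\|_{L^2}.$$

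It is even and subadditive in $u$. For every measurable set $E$, the triangle inequality gives

$$\sqrt{\Pr\nolimits_k[\theta_k+u\in E]}\le\sqrt{\Pr\nolimits_k[\theta_k\in E]}+H_k(u). \tag{9}$$

Let $\Psi(\sigma)=\sum_{k\le n}H_k(\tau\sigma)^2$. Squared Hellinger distance is at most KL, so (2) implies

$$\mathbb E_P\mathbb E_\sigma\Psi(\sigma)\le d\tau^2\nu/2. \tag{10}$$

Also $\nu\ge\nu_{i(1)}\ge1$, because $Y_1=0$.

### A.1 Large dimension

Suppose $d\ge C_1\ell$. Set

$$m=\lfloor c_2d/\ell\rfloor,\qquad t=100\ell,\qquad R=C_2\big(\ell^4\nu/d+\rho^2\big),\qquad q=R/4.$$

We choose $c_2\le c_1$ small, then $C_1$ large, and finally $C_2$ large. In particular, $m\ge c_2d/(2\ell)$, $t\le R$, and Lemma 2 applies. We will show that the transcript is $(m,4R)$-thin with probability at least $1/2$.

**Step 1: Growth requires leakage.** Let $\mathcal Z$ consist of the differences $z$ of two sign vectors with $\|z\|\ge\sqrt d/2$. Then $|\mathcal Z|\le3^d$. Fix $z\in\mathcal Z$, let $v=z/\|z\|$, and suppose $v$ is admissible at time $k-1$.

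The function $h_k=D_k-r$ is 3-Lipschitz and is nonpositive on $\mathcal H_{k-1}$. Since $D_k$ is 1-Lipschitz,

$$h_k(x+sv)\ge h_k(x)+s\qquad(s\ge0). \tag{11}$$

We have $h_k(\theta_k)=\big(D_k(\theta_k)-r(Y_k)\big)+2\langle v,\Delta_k\rangle$. If this exceeds $t$, one of the two terms exceeds $t/2$. Lemma 2, Markov's inequality and (3) give

$$\Pr\nolimits_k[h_k(\theta_k)>t]\le20\Big(1+\frac t{3R}\Big)^{-q}+n^{-2}+\tfrac43e^{-t/8}\le\frac1n, \tag{12}$$

where the first term is at most $20e^{-t/24}$.

Call release $k$ *exposed* if $h_k(\theta_k)>-t$, and *exceptional* if $h_k(\theta_k)>t$. If $v$ is not admissible at time $k-1$, the release is neither. Let

$$J=\Big\lceil\frac{2t}{\tau\|z\|}\Big\rceil\le\frac{5t}{\tau\sqrt d}.$$

By (11), translation by $J\tau z$ moves every exposed outcome into $\{h_k>t\}$. Hence (9), (12) and subadditivity yield

$$\Pr\nolimits_k[k\text{ is exposed}]\le\frac{50t^2}{d\tau^2}H_k(\tau z)^2+\frac2n. \tag{13}$$

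**Step 2: A bound for all directions at once.** If adapted events $E_k$ have conditional probabilities $\gamma_k$, then $\exp\sum_{j\le k}(\mathbf 1_{E_j}-2\gamma_j)$ is a supermartingale. So the number of events that occur exceeds $2\sum_k\gamma_k+2d$ with probability at most $e^{-2d}$.

Apply this to both kinds of release and to every $z\in\mathcal Z$. Except with probability $2\cdot3^de^{-2d}\le1/8$, every $z$ has at most $2d+2$ exceptional releases and at most

$$\frac{100t^2}{d\tau^2}\sum_{j\le n}H_j(\tau z)^2+2d+4$$

exposed releases.

Suppose $v$ is admissible at time $k$ and $\mathcal G$ holds. For $j\le k$, (6) gives

$$\log(Z_j/Z_{j-1})\le\log\big(1+e^{q\,h_j(\theta_j)/r(\theta_j)}\big),\qquad \tfrac16\le q/r(\theta_j)\le\tfrac12.$$

This increment is at most $e^{-t/6}\le1/n$ if $j$ is not exposed, and at most $t$ if $j$ is not exceptional. It is always at most $2\rho$, because $h_j(\theta_j)\le3\rho$. Summing and using $t\le C\rho$, we obtain

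$$\log Z_k\le\frac{C\ell^3}{d\tau^2}\sum_{j\le n}H_j(\tau z)^2+C\rho d. \tag{14}$$

By (10) and Markov's inequality, $\mathbb E_\sigma\Psi(\sigma)\le2d\tau^2\nu$ with probability at least $3/4$. Thus, with probability at least $1/2$, this bound holds, $\mathcal G$ holds, and (14) holds for all $z\in\mathcal Z$ at all admissible times. Fix such a run.

**Step 3: Choosing the direction.** Suppose the scan of Section 3 keeps its $m$-th point at time $k$. Let $V$ be the span of these $m$ points. For $j\le k$, the component $\theta_j^\perp$ orthogonal to $V$ has norm at most $4R$.

Call $\sigma$ *good* if

$$\Psi(\sigma)\le8d\tau^2\nu\qquad\text{and}\qquad\max_{j\le k}|\langle\sigma,\theta_j^\perp\rangle|\le R\sqrt d/32.$$

The first condition fails for at most a quarter of the sign vectors. By Hoeffding's inequality, the second fails for a fraction at most $2ne^{-cd}\le1/4$. So at least $2^{d-1}$ vectors are good.

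We now use the pigeonhole idea behind Beck's partial coloring method [Bec81]. In an orthonormal basis of $V$, each $\Pi_V\sigma$ lies in $[-\sqrt d,\sqrt d]^m$. Divide this box into cubes of side $1/(n\rho\sqrt d)$. Since $d\le n$ and $\rho\le Cn$, the number of cubes is at most $e^{Cm\ell}\le2^{d/4}$.

Some cube therefore receives at least $2^{3d/4-1}$ good vectors. A Hamming ball of radius $d/16$ has fewer than $2^{d/2}$ elements, so two of these vectors, $\sigma$ and $\sigma'$, differ in more than $d/16$ coordinates. Then $z=\sigma-\sigma'\in\mathcal Z$ and $\|\Pi_Vz\|\le1/(n\rho)$.

On $\mathcal G$, induction gives $\|\theta_j\|\le n\rho$. Therefore, for $j\le k$,

$$|\langle z,\theta_j\rangle|\le1+R\sqrt d/16\le R\|z\|/4.$$

So $v=z/\|z\|$ is admissible at time $k$. Moreover,

$$\sum_jH_j(\tau z)^2\le2\Psi(\sigma)+2\Psi(\sigma')\le32d\tau^2\nu.$$

Comparing (7) with (14) gives $qm\log2\le C(\ell^3\nu+\rho d)$. It follows that

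$$R\le C(\ell^4\nu/d+\rho\ell),$$

with $C$ independent of $C_2$. Since $\ell\le\rho$, this contradicts the choice of $R$ when $C_2$ is large. Hence fewer than $m$ points are kept, and the transcript is $(m,4R)$-thin.

**Step 4: Conclusion.** The past of each release is $(m,4R)$-thin with probability at least $1/2$. Also $\rho^2\le Cd\ell$. By (2) and (5),

$$\nu\ge\frac{cn}{(1+R\ell/d)^2}\ge\frac{cn}{(\ell^5\nu/d^2+\ell^2)^2}.$$

According to which term of the denominator is larger, either $\nu^3\ge cnd^4/\ell^{10}$ or $\nu\ge cn/\ell^4$. Both imply (8).

### A.2 Small dimension

Suppose $d<C_1\ell$, and observe only the first coordinate. Let $H_k'$ be its Hellinger distance. Data processing and (10) give $\sum_k\mathbb EH'_k(\tau)^2\le d\tau^2\nu/2$.

Let $\gamma_k$ be the conditional probability that release $k$ sets a new maximum. Beyond the old maximum, its density is proportional to $e^{-x}$. So the expected advance of the maximum is $\gamma_k$, and

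$$H_k'(\tau)^2\ge\gamma_k(1-e^{-\tau/2})^2\ge\gamma_k\tau^2/8.$$

The same holds for the minimum. The final range thus has expectation at most $8d\nu$, and it is at most $16d\nu$ with probability at least $1/2$.

Whenever the past range is at most $16d\nu$, the next value falls in a known interval of length $20d\nu$ with probability at least $1-e^{-2}$. A shift by $\tau\lceil20d\nu/\tau\rceil$ moves this interval off itself. By (9), that shift has Hellinger distance at least $\sqrt{1-e^{-2}}-e^{-1}>1/2$. Subadditivity then gives $H'_k(\tau)\ge\tau/(42d\nu)$.

Summing over $k$ yields $(d\nu)^3\ge n/42^2$. Hence $\nu\ge cn^{1/3}/d\ge c\,\ell^{-7/3}d^{4/3}n^{1/3}$, which implies (8).

### A.3 From KL to $(\epsilon,\delta)$

Some $Q=Q_{i,\sigma}$ satisfies $\mathrm{KL}(P\|Q)\ge\kappa\max\{1,\nu/N\}$. The Laplace noise ensures that $\Lambda=\log(dP/dQ)$ satisfies $|\Lambda|\le nd\tau$. We bound

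$$\mathrm{KL}(P\|Q)\le\int\Lambda\,(dP-dQ).$$

The region $|\Lambda|\le2\epsilon$ contributes at most $8\epsilon^2$. Where $\Lambda>2\epsilon$, we have $dP-dQ\le2(dP-e^\epsilon dQ)$, so this region contributes at most $2\delta nd\tau$. The region $\Lambda<-2\epsilon$ is symmetric. Therefore

$$\kappa\max\{1,\nu/N\}\le8\epsilon^2+4\delta nd\tau\le8\epsilon^2+\kappa/2,$$

and the bound on $\epsilon$ follows. ∎

## B Proof of Theorem 3

**Lemma 3.** *Let $M_L$ be the matrix with columns $a_j-b_j$ after $L$ generations. If $d\tau\le1/8$, then for every dataset its smallest singular value is at least $L/2$, except with probability $e^{Cd-cL}$.*

*Proof.* The gradient steps of a generation are fixed before its noise is drawn, and their coordinates are at most $\tau$ in absolute value. A selection for column $j$ uses only the $j$-th noise coordinates. The other noise coordinates of the selected copy therefore remain independent Laplace variables. The $j$-th coordinate of $a_j$ advances by the maximum of two Laplace variables, up to an error $\tau$, and the same holds for $-b_j$.

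Consequently $M_L=T+E+G$, where:

- $T$ is diagonal, and each $T_{jj}$ is a sum of $2L$ independent maxima of two Laplace variables.
- $E$ has zero diagonal, and its other entries are independent sums of $2L$ Laplace variables.
- Every entry of $G$ is at most $2L\tau$ in absolute value.

Each maximum has mean $3/4$ and exponential tails. By a Chernoff bound, all $T_{jj}\ge L$ except with probability $de^{-cL}$. Also $\|G\|_{\rm op}\le2dL\tau\le L/4$.

For unit vectors $x,y$, (3) gives $\mathbb Ee^{x^\top Ey/64}\le e^{L/1024}$. Hence $\Pr[x^\top Ey>L/8]\le e^{-L/1024}$. The unit sphere has a $1/4$-net of size at most $9^d$, and $\|E\|_{\rm op}$ is at most twice the maximum of $x^\top Ey$ over this net. So $\|E\|_{\rm op}\le L/4$ except with probability $81^de^{-L/1024}$. The three bounds give the claim. ∎

We use the following facts about zero-concentrated DP (zCDP) from [BS16]:

- An $\epsilon_0$-DP mechanism is $\epsilon_0^2/2$-zCDP.
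- Gaussian noise with covariance at least $\varsigma^2I$ makes a query of $l_2$ sensitivity $a$ satisfy $a^2/(2\varsigma^2)$-zCDP.
- zCDP is preserved by post-processing, and its parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$.

For schedule (b), put $L_0=\lceil C\lambda d\rceil$. Both schedules then have $L_0\ge C\lambda d$.

Consider an ideal protocol that does not clip the $u_j$, and that halts if $M_L$ has smallest singular value below $L/2$ for some $L\ge L_0$. By Lemma 3 and the choice of $s$, on every dataset it can be coupled with Algorithm 1 so that the transcripts agree with probability at least $1-\delta/10$.

In the ideal protocol, any release costs its owner at most $d\tau^2/2$ in zCDP, even if its weights are revealed. It costs the other agents nothing. A mixed release after $L\ge L_0$ generations contains Gaussian noise of covariance

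$$(s/d)^2M_LM_L^\top\succeq\big(sL/(2d)\big)^2I,$$

so its cost is at most $Cd\tau^2\cdot\lambda d^2/L^2$.

Under schedule (a), the total cost of an agent is at most

$$Cd\tau^2\Big(\Big\lceil\frac{4dL_0}N\Big\rceil+\Big\lceil\frac nN\Big\rceil\frac{\lambda d^2}{L_0^2}\Big)\le Cd\tau^2\nu^*.$$

Under schedule (b), it is at most

$$Cd\tau^2\Big(L_0+\Big\lceil\frac{4dK}N\Big\rceil+\sum_{L\ge L_0}\frac{\lambda d^2}{L^2}\Big)\le Cd\tau^2\nu^*.$$

The ideal protocol is therefore $(\epsilon,\delta/2)$-LDP for the stated $\epsilon\le1$. Passing back through the coupling adds at most $(1+e^\epsilon)\delta/10\le\delta/2$. ∎
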